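# PAIRWISE AGGREGATION WITH QUALITY CONTROL CAN STALL ARBITRARILY CLOSE TO THE POISSON PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic multigrid method of Napov and Notay has a guaranteed convergence rate for nonsingular symmetric M-matrices with nonnegative row sum. Its cost is optimal only if its pairwise aggregation algorithm coarsens fast enough. We show that this cannot be guaranteed in any neighborhood of the periodic three-dimensional Poisson problem. For every choice of the parameters of the algorithm and every $\varepsilon>0$, we construct seven-point matrices, with couplings in $[1,1+\varepsilon]$ and a small zero order term, on which the coarsening stops while a fixed fraction of the unknowns remains. This holds in exact arithmetic, whatever the order in which the unknowns are processed. The fraction is $1/8$ for the recommended parameters. For a fixed number of passes, it decreases only polynomially with the quality threshold. If the quality control is removed, similar matrices with $n$ unknowns lead to a coarse level whose two-grid condition number, with the usual smoothers, is at least of order $n^{1/12}$.

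**Key words.** algebraic multigrid, pairwise aggregation, graph matching, complexity, lower bound

**AMS subject classifications.** 65F10, 65N55, 65F50, 05C70

## 1. Introduction

Aggregation-based algebraic multigrid (AMG) methods solve a sparse symmetric positive definite $n\times n$ system

$$A\mathbf u=\mathbf f \tag{1.1}$$

with the help of smaller systems obtained by grouping the unknowns. A common way to form the groups is to match each unknown with a strongly coupled neighbor, then to match the resulting pairs, and so on [3, 4, 7, 12]. Such a method is of optimal order when the two-grid condition number is small enough, and the matrix size decreases fast enough, at every level.

Building on their analysis in [8], Napov and Notay [9] enforce the first requirement by construction. Their algorithm accepts an aggregate $G$ only if a local quality measure $\mu(G)$ does not exceed a threshold $\bar\kappa$. For a symmetric M-matrix with nonnegative row sum, $\bar\kappa$ then bounds the two-grid condition number. With $\bar\kappa=11.5$ and a suitable AMLI-cycle, the multilevel condition number is at most $27.06$.

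The second requirement is established in [9, Proposition 5.1] for the two-dimensional Poisson problem, with the unknowns processed in a particular order. For other problems, including three-dimensional ones, it is supported by experiments. One may thus hope for a complexity guarantee for diffusion problems with mildly varying coefficients, perhaps with a larger threshold or a better ordering.

We show that no such guarantee holds in three dimensions. An arbitrarily small perturbation of the periodic Poisson matrix can lead the algorithm to a large coarse matrix in which no pair is acceptable. This happens for every threshold and for all orderings at once.

The cause is the greedy choice of the pairs. Merging along the strongest coupling is expected to keep aggregates well shaped. However, a Galerkin coupling counts the grid edges between two aggregates, so a jagged interface counts for more than a flat one of the same extent. We use the ties present in the Poisson matrix to make some interfaces more jagged at every scale. The aggregates then grow into long planks, although the problem is isotropic. When layers of planks are stacked crosswise, each plank has many neighbors and is strongly coupled to none.

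Section 2 summarizes the results and relates them to earlier work. Section 3 recalls the algorithm and shows how a perturbation removes the influence of the ordering. The aggregates are constructed in section 4. The algorithm is analyzed with quality control in section 5, and without it in section 6.

**Notation.** The vector of all ones is $\mathbf 1$, and $nnz(B)$ is the number of nonzero entries of $B$. For symmetric matrices, $B\ge B'$ means that $B-B'$ is nonnegative definite. We write $f\asymp g$ when $f/g$ lies between two positive absolute constants.

## 2. Outline of the main results

We work on the periodic grid $(\mathbb Z/N\mathbb Z)^3$, where $N$ is a power of two and $n=N^3$. Given a weight $\omega_e$ for each grid edge $e$, the matrix $A$ is defined by

$$\mathbf v^TA\mathbf v=\sum_{e=\{\alpha,\beta\}}\omega_e(v_\alpha-v_\beta)^2+\sigma\sum_\alpha v_\alpha^2,\qquad 1\le\omega_e\le1+\varepsilon . \tag{2.1}$$

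For $\sigma>0$ this is a nonsingular M-matrix with positive row sum. For $\sigma=N^{-2}$ it is the scaled seven-point discretization of $-\nabla\cdot\omega\nabla u+u$. We denote by $A^0$ the Poisson matrix, for which $\omega_e=1$ and $\sigma=0$.

Let $A_1=A,A_2,\dots$ be the matrices produced by the algorithm of [9], and let $n_\ell$ be the order of $A_\ell$. We say that the coarsening *stalls* at level $\ell$ if it neither merges nor discards any unknown of $A_\ell$. All further levels are then copies of this one.

Our main result is Theorem 5.1. For any parameters, any $\varepsilon>0$, and all large $N$, there are weights for which the coarsening stalls with

$$n_\ell\ \ge\ n/V . \tag{2.2}$$

Here $V$ depends only on $\bar\kappa$. The result holds for every ordering and for all $\sigma$ below a bound independent of $N$. If $\bar\kappa<14$, which covers the thresholds $8$ and $11.5$ used in [9], one may take $V=8$. The coarsest system, which is to be solved exactly, is therefore comparable in size to (1.1).

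If at most $p$ passes are made per level, one may also take $V=C_p\bar\kappa^6$. Conversely, every stall on a seven-point matrix satisfies $n_\ell<7n/\bar\kappa$ (Proposition 5.2). Hence, for fixed $p$, the worst-case reduction before a stall lies between two powers of $\bar\kappa$. The same proposition shows that five-point matrices never stall when $\bar\kappa\ge7$, so three dimensions are needed.

These matrices do have good aggregates. At every level of the geometric hierarchy with at least four nodes per direction, the $2\times2\times2$ boxes satisfy $\mu(G)\le4+3\varepsilon$; see section 3.1. Nor is the difficulty due only to a pessimistic quality test. If the test is dropped, there are matrices (2.1), with $\sigma$ sufficiently small, for which the actual two-grid condition number at some level satisfies

$$\kappa_{\rm TG}\ \ge\ c_0\,n^{1/12} \tag{2.3}$$

with the smoothers of [9] or with Gauss–Seidel (Theorem 6.1). This remains true if every pass computes an exact maximum weight matching.

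Slow coarsening is a known difficulty on graphs with very irregular degrees, and it has motivated other clustering schemes [1, 10, 11]. It is also immediate from the formulas in [9] that a stencil with many equal couplings may admit no acceptable pair. In those cases the obstacle is present in the input. Here the input is essentially the same seven-point stencil for all thresholds, and the algorithm itself creates the obstacle.

On the positive side, Brannick, Chen, Kraus, and Zikatanov [3] bound the two-level condition number for matchings in unweighted graphs in terms of the maximal degree. They obtain a nearly optimal multilevel method for prescribed, aligned matchings on structured grids. The quality of weighted matchings is assessed a posteriori in [4]. Theorem 6.1 shows that bounded degree is not inherited by the coarse levels when the matchings are selected by weight, even on an almost uniform grid. We know of no earlier bound of the form (2.2) or (2.3) near the Poisson problem.

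All these results are worst-case statements in exact arithmetic, and they do not conflict with the good behavior observed in [9]. The bound (2.3) concerns one level, not the complete cycle. For Dirichlet conditions we prove only a weaker statement, in which the matrix is unperturbed but the ordering is unfavorable (Proposition 5.3).

## 3. Pairwise aggregation

### 3.1. Preliminaries

We call the unknowns of $A_\ell=(a_{\alpha\beta})$ *nodes*, and identify nodes and sets of nodes with the sets of grid points they represent. The *contact* $w(G,G')$ of two disjoint sets is the total weight of the edges between them. The sets are *neighbors* if their contact is positive. The *degree* $d(G)$ is the total weight of the edges leaving $G$. The coarse matrices are $A_{\ell+1}=P^TA_\ell P$, where the columns of $P$ are the indicator vectors of the aggregates. Hence $a_{\alpha\beta}=-w(\alpha,\beta)$ for $\alpha\ne\beta$.

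For a connected set $G$ of at least two nodes, let $s_\alpha=\sum_{\beta\notin G}|a_{\alpha\beta}|$ and $\Sigma_G=\operatorname{diag}(s_\alpha)_{\alpha\in G}$. Set $A_G=A_\ell|_G-\Sigma_G$ and $M_G=A_\ell|_G+\Sigma_G$. The quality measure used in [9] is

$$\mu(G)=\sup_{\mathbf v\ \text{nonconstant}}\frac{\min_{\xi}\,(\mathbf v-\xi\mathbf 1)^TM_G(\mathbf v-\xi\mathbf 1)}{\mathbf v^TA_G\mathbf v}. \tag{3.1}$$

The *score* $\widetilde\mu(G,G')$ of two neighbors is the same supremum for $G\cup G'$, restricted to vectors that are constant on $G$ and on $G'$ [9, Appendix B]. Thus $\widetilde\mu(G,G')\le\mu(G\cup G')$, with equality for two single nodes. A pair of neighbors is *accepted* if $\mu(G\cup G')\le\bar\kappa$. In these terms, Algorithms 5.1–5.3 of [9] amount to the following.

**Algorithm 3.1.** One level of coarsening, with threshold $\bar\kappa>1$, maximal number of passes $p$, and target factor $\tau$.

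1. Discard the nodes with $a_{\alpha\alpha}\ge\frac{\bar\kappa+1}{\bar\kappa-1}\sum_{\beta\ne\alpha}|a_{\alpha\beta}|$. Each other node is a tentative aggregate.
2. Make a *pass*. Declare all tentative aggregates free. While a free one remains, select one, say $G$. Among the free neighbors that form an accepted pair with $G$, choose one of minimal score and merge it with $G$. The union, or $G$ itself if there is no such neighbor, is no longer free.
3. Repeat step 2 until $p$ passes have been made. From the second pass on, stop earlier if the aggregated matrix has at most $nnz(A_\ell)/\tau$ nonzero entries.

A *priority rule* is any way of making the selections and resolving the ties in step 2. The rule in [9] is based on a Cuthill–McKee ordering.

Let $E_G(\mathbf v)=\sum_{\{\alpha,\beta\}\subset G}w(\alpha,\beta)(v_\alpha-v_\beta)^2$. When the row sums vanish, (3.1) becomes

$$\mu(G)=1+2\max_{\mathbf v\ \text{nonconstant}}\frac{\min_\xi\sum_{\alpha\in G}s_\alpha(v_\alpha-\xi)^2}{E_G(\mathbf v)}, \tag{3.2}$$

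and two neighbors with contact $w$ have the score

$$\widetilde\mu(G,G')=1+\frac2w\left(\frac1{d(G)-w}+\frac1{d(G')-w}\right)^{-1}. \tag{3.3}$$

In particular,

$$\mu(G\cup G')\ \ge\ \widetilde\mu(G,G')=d/w\qquad\text{if } d(G)=d(G')=d. \tag{3.4}$$

Both $\mu$ and $\widetilde\mu$ are continuous in the weights and in $\sigma$, including at $\sigma=0$. Indeed, the numerator in (3.1) is unchanged when a constant is added to $\mathbf v$. We may therefore take the supremum over unit vectors orthogonal to $\mathbf 1$, with the denominator $\min_\xi(\mathbf v-\xi\mathbf 1)^TA_G(\mathbf v-\xi\mathbf 1)$. This denominator is $E_G(\mathbf v)+O(\sigma)$, and $E_G$ is bounded away from zero on such vectors.

As an example, consider a $2\times2\times2$ box in the geometric hierarchy, and scale its couplings to lie in $[1,1+\varepsilon]$. Then $s_\alpha\le3(1+\varepsilon)$, the row sums are all equal, and $E_G(\mathbf v)\ge2\|\mathbf v\|^2$ for $\mathbf v\perp\mathbf 1$. Taking for $\xi$ the mean of $\mathbf v$ in (3.1) gives $\mu(G)\le4+3\varepsilon$.

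### 3.2. Priority rules

Our constructions are carried out for $A^0$, where many scores are equal. Consider a finite sequence of passes for $A^0$, grouped into levels as in step 3. We call it a *uniform run* if every pass is of one of two kinds. In an *idle* pass, no pair is accepted and nothing changes. In an *active* pass, the following conditions hold.

* (U1) All tentative aggregates have the same degree $d$.
* (U2) They are all merged in pairs, called *mates*. These pairs are accepted and have the same contact $w<d$.
* (U3) No accepted pair has contact larger than $w$.

By (3.4), each mate is then a best choice, but possibly not the only one. A small perturbation makes it the only one. As with locally heaviest edges in greedy matching [13], the ordering then becomes irrelevant.

**Lemma 3.1.** *Consider a uniform run with $K$ active passes. Give the weight $1+\eta^k$ to every edge that joins two mates of the $k$th active pass, and the weight $1$ to all other edges. If $\eta>0$ is small enough, there is $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$ and every priority rule, Algorithm 3.1 applied recursively to (2.1) reproduces the run. The bound on $\eta$ depends only on $K$ and $\bar\kappa$, and $\sigma_0$ depends only on $K$, $\bar\kappa$, and $\eta$.*

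*Proof.* First let $\sigma=0$. A pair that is not accepted for $A^0$ satisfies $\mu>\bar\kappa$. By continuity it still does for small $\eta$.

Consider the $k$th active pass. Inside the union of two mates, every edge has weight at least $1+\eta^k$. Every edge leaving this union has weight at most $1+\eta^{k+1}$. By (3.2), the perturbed union satisfies

$$\mu-1\le\frac{1+\eta^{k+1}}{1+\eta^k}\,(\bar\kappa-1)<\bar\kappa-1 .$$

Every tentative aggregate now has degree $D+O(\eta^{k+1})$, where $D=d+w\eta^k$. By (3.3), two mates have the score

$$\frac{D}{w(1+\eta^k)}+O(\eta^{k+1}),$$

whereas, by (U3), every other accepted pair has a score of at least $D/w-O(\eta^{k+1})$. For small $\eta$, the mate of each aggregate is therefore its unique best accepted neighbor.

All these inequalities are strict, so they persist for small $\sigma>0$. Only finitely many local configurations can occur, because the aggregates have at most $2^K$ points. The smallness conditions are thus independent of $N$. For the same reason, step 1 discards no node when $\sigma$ is small.

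During an active pass, the free aggregates always form a union of pairs of mates. Hence every selected aggregate is merged with its mate. Finally, the sparsity patterns do not depend on the weights, so the levels end after the same passes. ∎

## 4. Staggered aggregates

In this section all weights equal one.

### 4.1. Walls

Let $x$ and $y$ be powers of two. Let $(\delta_j)_{j\in\mathbb Z}$ be integers, and define $t_j$ by $t_0=0$ and $t_j-t_{j-1}=\delta_j$. The associated *wall* is the partition of $\mathbb Z^2$ into the *tiles*

$$T_{IJ}=\{(i,j):\ \lfloor (i-t_j)/x\rfloor=I,\ \ \lfloor j/y\rfloor=J\}. \tag{4.1}$$

A tile consists of $y$ rows of $x$ points, shifted with respect to one another. It lies in a horizontal strip of width $y$.

We call the wall *regular* if $(\delta_j)$ has period $y$, all $|\delta_j|\le x$, and $|\delta_0|\le x/2$. The lattice generated by $(x,0)$ and $(t_y,y)$ then acts transitively on the tiles. Set

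$$a=y+\sum_{0<j<y}|\delta_j|,\qquad c=|\delta_0|,\qquad b=x-c\ \ge\ x/2. \tag{4.2}$$

A tile has contact $a$ with each of its two neighbors in the same strip. In each adjacent strip, it has contact $b$ with one tile and contact $c$ with another. It has no other neighbor.

Let $\delta^*=\delta_0-x$ if $\delta_0>0$, and $\delta^*=\delta_0+x$ otherwise, so that $|\delta^*|=b$. Each of the following *moves* merges all tiles in pairs and produces a regular wall.

| Move | Operation | Contact of merged tiles | New $(a,b,c)$ |
|---|---|---|---|
| $X^\circ$ | double $x$ | $a$ | $(a,\ 2b+c,\ c)$ |
| $X$ | set $\delta_j=\delta^*$ at all multiples of $y$, then double $x$ | $a$ | $(a,\ b+2c,\ b)$ |
| $Y$ | double $y$ | $b$ | $(2a+c,\ b,\ c)$ |
| $Y'$ (if $c>0$) | set $\delta_j=\delta^*$ at the odd multiples of $y$, then double $y$ | $c$ | $(2a+b,\ b,\ c)$ |

The substitutions change $t_j$ by a multiple of $x$ that is constant on each strip. They therefore only relabel the tiles of the current wall and of all earlier walls. Consequently, the latest sequence $(\delta_j)$ describes all earlier walls through (4.1), and the current lattice preserves all of them.

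We always start from $x=y=1$ and $\delta_j=0$, that is, from $(a,b,c)=(1,1,0)$.

The moves $X$ and $X^\circ$ merge pairs of the same shape, and so the algorithm cannot distinguish between them. However, $X$ staggers adjacent strips, and a later move $Y$ then more than doubles $a$. It is classical that lattice tiles generated by repeated doubling may develop rough boundaries [2]. Here the roughness is used to steer the greedy choice.

### 4.2. Prisms

Fix a power of two $H$, and cut $\mathbb Z^3$ into horizontal *slabs* of thickness $H$. For a power of two $z\le H$, partition the even slabs into the *prisms* $T\times\{kz,\dots,(k+1)z-1\}$, where $T$ runs over the tiles of a regular wall. In the odd slabs, use the images of the tiles under $\rho(i,j)=(j,i)$. The planar moves act on all slabs at once. If $z<H$ there is a further move $Z$, which doubles $z$. Initially $z=1$.

These partitions descend to the periodic grid, with the same contacts, as soon as $N$ is a multiple of $4xy$ and of $4H$. Every prism has degree

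$$d=2z(a+x)+2xy. \tag{4.3}$$

The pairs of neighbors within a slab are of four *types*, named after the moves that merge such pairs:

$$X:\ w=za,\qquad Y:\ w=zb,\qquad Y':\ w=zc,\qquad Z:\ w=xy. \tag{4.4}$$

Type $Y'$ is present only if $c>0$, and type $Z$ only if $z<H$. The remaining pairs lie in adjacent slabs and are called *crossing*. A horizontal and a vertical strip of width $y$ have $y^2$ points in common, and hence

$$w\le\min(xy,\ y^2)\qquad\text{for a crossing pair.} \tag{4.5}$$

Suppose that the nodes of the current level are the prisms of the present stage or of an earlier one. Any two pairs of the same type are then congruent, together with their subdivision into nodes. Hence either all pairs of a type are accepted or none is.

Crossing pairs need more care. The algorithm could fall back on one of them after rejecting all pairs with larger contact. The next lemma excludes this as long as $z<H$.

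**Lemma 4.1.** *Assume that $z<H$, and that each prism $G$ is a single node or satisfies $\mu(G)\le\bar\kappa$. If some crossing pair is accepted, then the pairs of type $Z$ are accepted.*

*Proof.* Put $\lambda=(\bar\kappa-1)/2$. By (3.2), a set has quality at most $\bar\kappa$ if and only if

$$\min_\xi\sum_\alpha s_\alpha(v_\alpha-\xi)^2\le\lambda E(\mathbf v)\qquad\text{for all }\mathbf v. \tag{4.6}$$

Let $G,G'$ be an accepted crossing pair, with $G$ below $G'$. For a node $\alpha\in G$, let $f_\alpha$ count the edges from $\alpha$ that leave $G$ through its top face. Let $g_\alpha$ count the other edges from $\alpha$ that leave $G$. Since $g_\alpha\le s_\alpha$, the assumption on $G$ gives

$$\min_\xi\sum_\alpha g_\alpha(u_\alpha-\xi)^2\le\lambda E_G(\mathbf u)\qquad\text{for all }\mathbf u. \tag{4.7}$$

Reflection in the interface between the slabs, followed by $\rho$ and a lattice translation, maps $G$ onto $G'$ and nodes onto nodes. Let $w_{\alpha\beta}$ be the contact between $\alpha$ and the image of $\beta$. Then $\sum_\beta w_{\alpha\beta}\le f_\alpha$ and $\sum_\alpha w_{\alpha\beta}\le f_\beta$.

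Apply (4.6) to $G\cup G'$, with a vector equal to $\mathbf q$ on $G$ and to $-\mathbf q$ on its image. The edges counted by $g_\alpha$, and their images, leave $G\cup G'$. Hence

$$2\sum_\alpha g_\alpha q_\alpha^2\le\lambda\Big(2E_G(\mathbf q)+\sum_{\alpha,\beta}w_{\alpha\beta}(q_\alpha+q_\beta)^2\Big)\le\lambda\Big(2E_G(\mathbf q)+4\sum_\alpha f_\alpha q_\alpha^2\Big). \tag{4.8}$$

A pair of type $Z$ consists of two mirror copies of $G$. Each node $\alpha$ is coupled to its mirror image with weight $f_\alpha$, and to the exterior with weight $g_\alpha$. Write a vector on this pair as $\mathbf u+\mathbf q$ on one copy and $\mathbf u-\mathbf q$ on the other. Condition (4.6) becomes

$$2\min_\xi\sum_\alpha g_\alpha(u_\alpha-\xi)^2+2\sum_\alpha g_\alpha q_\alpha^2\le\lambda\Big(2E_G(\mathbf u)+2E_G(\mathbf q)+4\sum_\alpha f_\alpha q_\alpha^2\Big),$$

which follows from (4.7) and (4.8). ∎

### 4.3. Illustration

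Three moves suffice for the thresholds used in [9].

**Proposition 4.2.** *If $\bar\kappa<14$ and $N\ge32$, then for all $p$ and $\tau$ there is a uniform run that stalls with at least $n/8$ unknowns.*

*Proof.* Take $H=1$ and, in this proof only, use $\rho(i,j)=(j-1,i-1)$. The moves $X^\circ$, $Y$, $X$ give the following stages.

| Prisms | $d$ | $(a,b,c)$ | Crossing contacts |
|---|---|---|---|
| points | 6 | $(1,1,0)$ | 1 |
| $2\times1\times1$ dominoes | 10 | $(1,2,0)$ | 1 |
| $2\times2\times1$ squares | 16 | $(2,2,0)$ | 1 |
| $4\times2\times1$ bricks | 28 | $(2,2,2)$ | 2 |

Only the last column needs comment. In adjacent layers, the dominoes are perpendicular and the squares are offset by $(1,1)$. The bricks are the translates of $\{0,1,2,3\}\times\{0,1\}$ in even layers, and of $\{-1,0\}\times\{-1,0,1,2\}$ in odd layers, by the lattice generated by $(4,0)$ and $(2,2)$. The second of these bricks meets the translates of the first by $(0,0)$, $(-4,0)$, and $(-2,\pm2)$, in two points each.

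Each of the three moves has the largest contact of its stage. It remains to check acceptance.

If $\bar\kappa<6$, the coarsening stalls at once by (3.4). Otherwise the first move is accepted. So is the second, because a square has $\mu=5$ whether its nodes are points or dominoes. If $\bar\kappa<8$, no pair of squares is accepted, and the coarsening stalls with $n/4$ unknowns.

Now let $8\le\bar\kappa<14$. Crossing pairs of squares have score $16$ and are rejected. For the other pairs there are three cases.

* If the nodes are squares, a pair of type $X$ has $\mu=8$ and is accepted.
* If the nodes are dominoes, a pair of type $X$ is a four-cycle with couplings $2,1,2,1$ and with $s_\alpha=7$. The smallest positive eigenvalue of its Laplacian is $2$, so again $\mu=8$.
* If the nodes are points, a pair of type $X$ or $Y$ is a $4\times2\times1$ box. The vector with values $3,1,-1,-3$ along its length gives $\mu\ge1+2\cdot156/24=14$. The remaining passes of the level are idle, and the first case applies at the next level.

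The third move is thus made in every case. Afterwards all pairs have score $28/2=14$, and the coarsening stalls. ∎

With the parameters $\bar\kappa=11.5$, $p=5$, $\tau=8$ of [9], the successive levels have $n$, $n/4$, $n/8$, $n/8,\dots$ unknowns. The weights supplied by Lemma 3.1 take four values and have period $4\times4\times2$.

## 5. Coarsening with quality control

### 5.1. Arbitrary parameters

For general parameters it is difficult to predict which pairs pass the quality test. Fortunately, no prediction is needed. We let the test decide which type is merged, and only insist on using $X$ rather than $X^\circ$. The prisms become elongated under every sequence of decisions that continues long enough.

**Theorem 5.1.** *Let $\bar\kappa>1$, $p\ge1$, $\tau>1$, and $\varepsilon>0$. There exist $V$, $N_0$, and $\sigma_0>0$ with the following property. For every power of two $N\ge N_0$, there are weights $\omega_e\in[1,1+\varepsilon]$ such that, for all $0<\sigma\le\sigma_0$ and every priority rule, Algorithm 3.1 applied recursively to (2.1) stalls with at least $n/V$ unknowns. One may take for $V$ any of the following:*

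(i) *a number depending only on $\bar\kappa$;*

(ii) *$C_p\bar\kappa^6$, where $C_p$ depends only on $p$;*

(iii) *$8$, if $\bar\kappa<14$.*

*Proof.* By Lemma 3.1, it suffices to find a uniform run that stalls with aggregates of at most $V$ points. Proposition 4.2 thus gives (iii).

For (i) and (ii), we define a run as follows, for a value of $H$ to be chosen. At each pass, consider those types in (4.4) that are present and accepted. If there is none, do nothing. Otherwise make the move of largest contact among them, resolving ties in the order $X,Y,Y',Z$.

Every move satisfies (U1) and (U2). If $z<H$, the pass is idle or satisfies (U3), by Lemma 4.1 and (4.5). If $z=H$, the same holds provided that

$$x\ge\bar\kappa y,\qquad\text{or a move with contact } w\ge y^2\text{ is made.} \tag{5.1}$$

Indeed, in the first case every crossing pair has score at least $2xy/y^2>\bar\kappa$. In the second case no crossing pair has contact larger than $w$. We must therefore ensure (5.1) whenever $z=H$, and bound the size $xyz$ of the prisms.

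By (3.4), every move satisfies $d\le\bar\kappa w$. Using (4.3) and (4.4), we obtain the following inequalities just before the move:

$$X:\ \ 2x\le\bar\kappa a;\qquad Y,Y':\ \ 2(a+x)\le\bar\kappa x,\ \ 2y\le\bar\kappa z;\qquad Z:\ \ 2z\le\bar\kappa y .$$

None of $a,x,y,z$ ever decreases, and a move $Y$ or $Y'$ replaces $a$ by at most $2a+x$. Hence, at all times,

$$x\le\bar\kappa a,\qquad a\le\bar\kappa x,\qquad y\le\bar\kappa z,\qquad z\le\bar\kappa y. \tag{5.2}$$

The first move, if there is one, is $X$. Each move $X$ gives $c\ge x/4$, and the other moves change neither $c$ nor $x$. Thus each move $Y$ or $Y'$ replaces $a$ by a number between $2a+x/4$ and $2a+x$. Writing $y=2^\nu$ and using (5.2), we find

$$\Big(1+\frac1{8\bar\kappa}\Big)^{\nu}y\ \le\ a\ \le\ (2+\bar\kappa)^\nu. \tag{5.3}$$

Since $y\le\bar\kappa H$ and $x\le\bar\kappa a$, it follows that

$$xyz\le\bar\kappa^2H^2(2+\bar\kappa)^{\log_2(\bar\kappa H)}. \tag{5.4}$$

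This bound holds regardless of where the levels end. It allows us to fix $N_0$ in advance so that all the partitions descend to the periodic grid. It also shows that only finitely many moves are made. Hence, if (5.1) holds, some level consists of idle passes only, and the run stalls there.

*Proof of* (i). Let $\nu_0$ be the least integer with $(1+1/(8\bar\kappa))^{\nu_0}\ge\bar\kappa^2$. Let $H$ be the least power of two with $H\ge\bar\kappa2^{\nu_0}$. If $z=H$, then (5.2) gives $y\ge2^{\nu_0}$. By (5.2) and (5.3),

$$x\ge a/\bar\kappa\ge\bar\kappa y .$$

So (5.1) holds, and (5.4) provides $V$. Note that this $V$ is a nondecreasing function of $\bar\kappa$.

*Proof of* (ii). Set $\theta=16^{-p}/8$. By (i), we may assume that $\theta\bar\kappa\ge2$. Let $H$ be the power of two in $[C\bar\kappa,2C\bar\kappa)$, where $C$ will be chosen large in terms of $p$. Put $y_*=\theta\bar\kappa H$.

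We claim that, as long as $y\le y_*$, the types of largest contact $w$ among those present are accepted. If $z<H$, then $d\le8w$. If $z=H$, then $d\le6w+2xy$ and $w\ge Hx/2$. In both cases

$$d/w\le8+4y/H\le8\theta\bar\kappa=16^{-p}\bar\kappa .$$

By induction, the same bound held for the earlier moves of the level. Since the degrees do not decrease, Appendix B gives $\mu\le\bar\kappa$, which proves the claim.

During this first phase, each planar move is therefore $X$ if $a\ge b$, and $Y$ otherwise. Appendix A shows that this rule gives

$$x\asymp a\asymp y^{3/2}. \tag{5.5}$$

Moreover, $y\le\bar\kappa H\le H^2/C$. If $z=H$ and $C$ is large, it follows that $w\ge Hx/2\ge y^2$. Hence (5.1) holds throughout the first phase.

The phase ends with a move $Y$, after which $y_*<y\le2y_*$. At that time $z=H$. Indeed, a move $Y$ made in this phase with $z<H$ requires $zb\ge xy$, and so leads to $y\le2z\le H<y_*$. From then on, $x$ is at least an absolute constant times $y_*^{3/2}$, while $y\le\bar\kappa H$. Since

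$$\frac{y_*^{3/2}}{\bar\kappa H}=\theta^{3/2}(\bar\kappa H)^{1/2}\ge\theta^{3/2}C^{1/2}\,\bar\kappa,$$

we have $x\ge\bar\kappa y$ if $C$ is large. So (5.1) holds at all later passes too.

At the end of the first phase, $xyz=O(y_*^{5/2}H)$, which is at most $\bar\kappa^6$ times a constant depending on $p$. To count the remaining moves, consider the positive quantity

$$r=\frac d{2xy}-1=\frac{H(a+x)}{xy}.$$

By (5.5), $r=O(1/(\theta\bar\kappa))$ at the end of the first phase. Each later move doubles $xy$ and replaces $d$ by $2d-2w$. It therefore decreases $r$ by $w/(2xy)\ge w/d\ge1/\bar\kappa$. Only $O(1/\theta)$ moves remain, each of which doubles $xyz$. This proves (ii). ∎

### 5.2. A converse

A stall requires a matrix with many entries per row. The fraction in Theorem 5.1 must therefore decrease with the threshold.

**Proposition 5.2.** *Let $A_\ell$ be a nonsingular symmetric M-matrix with nonnegative row sum on which Algorithm 3.1 stalls. Then $nnz(A_\ell)>\bar\kappa n_\ell$.*

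*Proof.* Set $d_\alpha=\sum_{\beta\ne\alpha}|a_{\alpha\beta}|$ and $m_\alpha=a_{\alpha\alpha}+d_\alpha$. No node is discarded, so $d_\alpha/m_\alpha>(\bar\kappa-1)/(2\bar\kappa)$.

For a pair of neighbors $G=\{\alpha,\beta\}$, we have $M_G\le\operatorname{diag}(m_\alpha,m_\beta)$ and $\mathbf v^TA_G\mathbf v\ge|a_{\alpha\beta}|(v_\alpha-v_\beta)^2$. Since the pair is rejected, (3.1) gives

$$\frac1{\bar\kappa}>\frac1{\mu(G)}\ge\frac{|a_{\alpha\beta}|}{m_\alpha}+\frac{|a_{\alpha\beta}|}{m_\beta}.$$

Summing over the $(nnz(A_\ell)-n_\ell)/2$ pairs of neighbors yields $nnz(A_\ell)-n_\ell>(\bar\kappa-1)n_\ell$. ∎

Aggregation never increases the number of nonzero entries. For a seven-point matrix, a stall thus requires $n_\ell<7n/\bar\kappa$.

For a five-point matrix on a planar or periodic grid, the coarse graphs are obtained by deleting vertices and contracting connected sets. They remain planar or toroidal, so $nnz(A_\ell)\le7n_\ell$ by Euler's formula. No stall is then possible if $\bar\kappa\ge7$.

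### 5.3. The Dirichlet model problem

With Dirichlet conditions, the algorithm can make progress near the boundary. This progress may, however, spread inward too slowly to be useful.

**Proposition 5.3.** *Let $A$ be the standard seven-point Poisson matrix on an $N\times N\times N$ grid with Dirichlet conditions, and let $V$ be as in Theorem 5.1(i). For all parameters and all sufficiently large $N$, there is a priority rule for which each of the first $\lfloor N/(8(p+1)V)\rfloor$ levels has at least $n/(8V)$ unknowns.*

*Proof.* Carry out the construction of Theorem 5.1(i) on $\mathbb Z^3$ alongside the algorithm, starting a new level whenever the algorithm does. This is allowed, because that construction is valid wherever the levels end. All prisms are connected and have at most $V$ points.

Count each pass, and each execution of step 1, as one operation. We claim that, after $r$ operations, every prism at distance more than $2+rV$ from the boundary is a tentative aggregate of the algorithm. This is clear for $r=0$.

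Assume the claim up to $r$, and consider the prisms at distance more than $2+(r+1)V$. Their neighbors are prisms as well, and all nodes involved are those of the construction and have zero row sum. These prisms are therefore not discarded in step 1, and their pairs have the same scores and qualities as on $\mathbb Z^3$. If the next pass is idle on $\mathbb Z^3$, they belong to no accepted pair and remain unchanged. If it is active, select them first and resolve ties in favor of their mates. This proves the claim for $r+1$.

For $r\le N/(8V)$ and large $N$, the prisms in the claim cover a central cube with at least $n/8$ points. Each level takes at most $p+1$ operations, and the result follows. ∎

If such a hierarchy is continued until $o(n)$ unknowns remain, its operator complexity $\sum_\ell nnz(A_\ell)/nnz(A)$ is at least of order $n^{1/3}$. A cycle with two or more recursive calls per level then has a cost at least exponential in $n^{1/3}$. Unlike Theorem 5.1, this statement makes no claim about the Cuthill–McKee rule.

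## 6. Two-grid analysis without quality control

An obvious response to a stall is to merge pairs anyway. We therefore consider Algorithm 3.1 *without quality control*, in which step 1 is omitted and every pair of neighbors is accepted.

Lemma 3.1 holds for this variant with the same proof. For small $\eta$, each mate is also the unique neighbor of largest contact. Hence the same run is obtained if partners are chosen by largest contact, as in [6, 12]. It is also obtained if every pass computes a matching of maximal total contact. Indeed, no matching can exceed half the sum of the largest contacts of the aggregates, and only the matching of mates attains this value.

Let $\kappa_{\rm TG}$ be the condition number of the symmetric two-grid method for $A_\ell$, with exact coarse solve and one pre- and one post-smoothing step. We use the following identity from [5]. If the smoother $M$ is such that $M+M^T-A_\ell$ is positive definite, then

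$$\kappa_{\rm TG}=\max_{\mathbf u\ne0}\ \min_{\mathbf u_c}\frac{(\mathbf u-P\mathbf u_c)^T\widetilde M(\mathbf u-P\mathbf u_c)}{\mathbf u^TA_\ell\mathbf u},\qquad\widetilde M=M^T(M+M^T-A_\ell)^{-1}M. \tag{6.1}$$

We consider two kinds of smoothers.

(a) The smoothers of [9, (3.7)] keep a symmetric set of off-diagonal entries of $A_\ell$ and add the absolute values of the others to the diagonal. We assume that at most $q$ entries are kept per row. This covers the block diagonal and band smoothers of [9]. Here $\widetilde M\ge M/2$.

(b) For Gauss–Seidel, let $D$ be the diagonal of $A_\ell$. Then $\widetilde M=M^TD^{-1}M$ and $\mathbf u^TM\mathbf u\ge\mathbf u^TD\mathbf u/2$. The Cauchy–Schwarz inequality gives $\widetilde M\ge D/4$.

To make $\kappa_{\rm TG}$ large, we first produce elongated prisms and then straighten their ends. The crossing planks then form square columns that are only weakly coupled to one another. The next pass nevertheless merges planks from different columns.

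**Theorem 6.1.** *There is an absolute constant $c_0>0$ with the following property. Let $p,q\ge1$ and $0<\varepsilon\le1$. For every sufficiently large power of two $N$, there are weights $\omega_e\in[1,1+\varepsilon]$ and a number $\sigma_0>0$, depending on $N$, such that the following holds. For $0<\sigma\le\sigma_0$, every $\tau$, and every priority rule, pairwise aggregation without quality control applied to (2.1) produces a level $\ell$ at which*

(i) *every row of $A_\ell$ has at least $c_02^{-p}n^{1/12}$ nonzero entries;*

(ii) *$\kappa_{\rm TG}\ge c_0n^{1/12}$ for the smoothers* (a) *and* (b).

*Proof.* Let $m$ be a power of two, large in terms of $p$ and $q$. Let $H=Cm^2$, where $C$ is a large absolute power of two. At each pass, make the move $Z$ if $z<H$ and $xy>z\max(a,b)$. Otherwise make the move

$$Y\ \text{ if } a<b,\qquad X\ \text{ if } a\ge b\text{ and }y<m^2,\qquad X^\circ\ \text{ if } a\ge b\text{ and }y\ge m^2 .$$

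Stop after the first move $X^\circ$ made with $y\ge m^3$. The sequence of planar moves does not depend on $C$.

*Sizes.* Until $y$ reaches $m^2$, relation (5.5) holds by Appendix A. At that moment $x\asymp a\asymp m^3$. Afterwards $c$ is constant. A move $Y$ is made when $a+c<x$, and it doubles both $a+c$ and $y$. A move $X^\circ$ is made when $a+c\ge x$, and it doubles $x$. Hence

$$x\asymp a+c\asymp my\qquad\text{for } y\ge m^2 . \tag{6.2}$$

In particular, only boundedly many moves $Y$ separate two moves $X^\circ$, and the run ends with $y\asymp m^3$ and $x\asymp m^4$.

Throughout the run $y^2/x=O(m^2)$, so that $Hx/2\ge y^2$ if $C$ is large. By (4.4) and (4.5), every move has the largest contact among all pairs, including the crossing ones. The run is therefore uniform. Also, as in section 5.1, $y>H$ implies $z=H$.

*Straightening.* Consider the final sequence $(\delta_j)$, which describes all the walls of the run. Divide the integers $j$ into classes according to the value of $\gcd(j,m^2)$. Each class is an arithmetic progression. No move $Y'$ is made, and no substitution occurs once $y=m^2$. Hence $\delta_j$ is constant on each class. By (4.2), the sum of $|\delta_j|$ over one representative per class is at most the value of $a+c$ when $y$ reaches $m^2$, which is $O(m^3)$.

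Now change the signs of the $\delta_j$ so that they alternate along each class. The new sequence $(t_j)$ has period $2m^2$ and satisfies

$$\max_j|t_j|=O(m^3). \tag{6.3}$$

Use it in (4.1), with the same successive values of $x$, $y$, and $z$. At every stage, the values $|\delta_j|$ inside the strips are unchanged, and $\delta_j\equiv\pm c\pmod x$ between strips. Thus all tiles keep the contacts $a,b,c$, and the mates keep their contact. The bound (4.5) holds as before. The new run is therefore uniform too. Its tiles need not be congruent, but this is irrelevant in the absence of a quality test.

The new partitions descend to the periodic grid once $N\ge4\max(x,y,H)$ at the last stage. We may thus choose $m\asymp N^{1/4}=n^{1/12}$. Lemma 3.1 provides weights that enforce the run. The scores do not depend on the grouping of passes into levels, so these weights can be chosen independently of $\tau$. We take $\sigma_0\le m^{-3}$.

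*The coarse matrix.* Let $\ell$ be the level during which the last move is made. Its nodes are prisms with dimensions $x',y',z'$, where $y'\ge2^{-p}m^3>H$. Hence $z'=H$ and $n_\ell=n/(x'y'H)$.

Every node has degree at least $2x'y'$, and every contact is $O(Hx')$. Each contact is therefore at most $O(2^p/m)$ times the degree, which proves (i).

For large $m$, the entries dropped by a smoother (a) account for at least half the degree in every row. Gershgorin's theorem then gives $M\ge2x'y'I$. For both kinds of smoothers we conclude that

$$\widetilde M\ge\tfrac12x'y'I. \tag{6.4}$$

*A vector missed by the coarse space.* Let $a,x,y$ denote the values just before the last move. Define a grid function by

$$v(i,j,k)=(-1)^{\lfloor(i-t_j)/x\rfloor+\lfloor j/x\rfloor}$$

in the even slabs, and by the same formula with $i$ and $j$ exchanged in the odd slabs. Since $y$ divides $x$, this function is constant on each prism. It takes opposite values on the mates of the last move. It therefore defines a vector $\mathbf u$ on the nodes of level $\ell$, with entries $\pm1$ and with $\mathbf u^TA_\ell\mathbf u=\mathbf v^TA\mathbf v$. Moreover, $P^T\mathbf u=0$, whatever further passes are made at this level.

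The function $v$ can change sign along two kinds of edges. The first are the horizontal edges between different prisms. Their number is $n(a+x)/(xy)=O(n/m^3)$.

The second are the $n/H$ vertical edges between slabs. By (6.3), in every layer $v$ agrees with the checkerboard $(-1)^{\lfloor i/x\rfloor+\lfloor j/x\rfloor}$ except on a fraction $O(m^3/x)=O(1/m)$ of the points. So $v$ changes sign along only $O(n/(Hm))=O(n/m^3)$ of these edges.

It follows that $\mathbf u^TA_\ell\mathbf u=O(n/m^3)$. On the other hand, by (6.4) and $P^T\mathbf u=0$, the numerator in (6.1) is at least

$$\tfrac12x'y'\,n_\ell=\frac n{2H}\asymp\frac n{m^2}$$

for every $\mathbf u_c$. Hence $\kappa_{\rm TG}$ is at least an absolute constant times $m$, which proves (ii). ∎

## 7. Conclusions

The convergence guarantee of [9] cannot be complemented, for the same aggregation algorithm, by a complexity guarantee valid in a neighborhood of the periodic three-dimensional Poisson problem. No fixed threshold, number of passes, or priority rule prevents a stall with a fixed fraction of the unknowns left. Removing the quality control avoids the stall, but loses the uniform two-grid bound.

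Since all our matrices admit good box aggregates, these limitations concern the selection of pairs by their current score or contact, and not aggregation as such. A method with both guarantees will need a further criterion, for instance one that separates the moves $X$ and $X^\circ$ by their effect on the next coarse matrix.

We have not determined the sharp exponent of $\bar\kappa$, which lies between $1$ and $6$. It also remains open whether the algorithm has optimal complexity for all five-point matrices close to the two-dimensional Poisson matrix, or with high probability under random perturbations in three dimensions.

## Appendix A

We prove (5.5) when each planar move is $X$ if $a\ge b$ and $Y$ otherwise. The first values of $(a,b,c)$ are

$$(1,1,0),\ (1,1,1),\ (1,3,1),\ (3,3,1),\ (3,5,3),\ (9,5,3),\ (9,11,5),\ (23,11,5),\ (23,21,11),\ (23,43,21).$$

The last triple satisfies

$$c\ge21,\qquad c<a\le\tfrac54c,\qquad b=2c+e\ \text{ with } e=\pm1. \tag{A.1}$$

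From any integer triple satisfying (A.1), the next five moves are as follows.

| Reason | Move | Result |
|---|---|---|
| $a<2c+e$ | $Y$ | $(2a+c,\ 2c+e,\ c)$ |
| $2a+c>3c$ | $X$ | $(2a+c,\ 4c+e,\ 2c+e)$ |
| $2a+c\le\frac72c$ | $Y$ | $(4a+4c+e,\ 4c+e,\ 2c+e)$ |
| $a>0$ | $X$ | $(4a+4c+e,\ 8c+3e,\ 4c+e)$ |
| $a\ge c+1$ | $X$ | $(4a+4c+e,\ 16c+5e,\ 8c+3e)$ |

The resulting triple $(a',b',c')$ satisfies $b'=2c'-e$ and $a'-c'=4(a-c)-2e$. The latter number lies between $2$ and $c+2\le c'/4$. So (A.1) holds again.

Each group of five moves multiplies $x$ by $8$ and $y$ by $4$, and $a\asymp b+c=x$ throughout. This proves (5.5).

## Appendix B

Assume that the row sums vanish and that all nodes have degree $d_0$. Let $G$ be formed from $2^s$ nodes by $s\ge1$ rounds of pairwise merging, each merge having contact at least $d_0/K$, where $K\ge1$. We show that $\mu(G)\le16^sK$.

Each merge joins two sets of at most $2^{s-1}$ nodes. Some coupling between them is therefore at least $d_0/(4^{s-1}K)$. Choosing one such coupling per merge gives a spanning tree of $G$, whose paths have fewer than $2^s$ edges. By the Cauchy–Schwarz inequality,

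$$\Big(\max_\alpha v_\alpha-\min_\alpha v_\alpha\Big)^2\le2^s\,4^{s-1}K\,E_G(\mathbf v)/d_0 .$$

In (3.2), take for $\xi$ the midpoint of the range of $\mathbf v$. Since $\sum_\alpha s_\alpha\le2^sd_0$, we obtain

$$\mu(G)\le1+2\cdot16^{s-1}K\le16^sK .$$

## REFERENCES

[1] A. Abou-Rjeili and G. Karypis, *Multilevel Algorithms for Partitioning Power-Law Graphs*, Technical report TR 05-034, University of Minnesota, 2005.

[2] C. Bandt, *Self-similar sets 5. Integer matrices and fractal tilings of $\mathbb R^n$*, Proc. Amer. Math. Soc., 112 (1991), pp. 549–562.

[3] J. Brannick, Y. Chen, J. Kraus, and L. Zikatanov, *Algebraic multilevel preconditioners for the graph Laplacian based on matching in graphs*, SIAM J. Numer. Anal., 51 (2013), pp. 1805–1827.

[4] P. D'Ambra, F. Durastante, S. Filippone, and L. Zikatanov, *Automatic coarsening in algebraic multigrid utilizing quality measures for matching-based aggregations*, arXiv:2001.09969.

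[5] R. D. Falgout, P. S. Vassilevski, and L. T. Zikatanov, *On two-grid convergence estimates*, Numer. Linear Algebra Appl., 12 (2005), pp. 471–494.

[6] G. Karypis and V. Kumar, *A fast and high quality multilevel scheme for partitioning irregular graphs*, SIAM J. Sci. Comput., 20 (1998), pp. 359–392.

[7] H. Kim, J. Xu, and L. Zikatanov, *A multigrid method based on graph matching for convection-diffusion equations*, Numer. Linear Algebra Appl., 10 (2003), pp. 181–195.

[8] A. Napov and Y. Notay, *Algebraic analysis of aggregation-based multigrid*, Numer. Linear Algebra Appl., 18 (2011), pp. 539–564.

[9] A. Napov and Y. Notay, *An algebraic multigrid method with guaranteed convergence rate*, SIAM J. Sci. Comput., 34 (2012), pp. A1079–A1109.

[10] A. Napov and Y. Notay, *An efficient multigrid method for graph Laplacian systems*, Electron. Trans. Numer. Anal., 45 (2016), pp. 201–218.

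[11] A. Napov and Y. Notay, *An efficient multigrid method for graph Laplacian systems II: Robust aggregation*, SIAM J. Sci. Comput., 39 (2017), pp. S379–S403.

[12] Y. Notay, *An aggregation-based algebraic multigrid method*, Electron. Trans. Numer. Anal., 37 (2010), pp. 123–146.

[13] R. Preis, *Linear time 1/2-approximation algorithm for maximum weighted matching in general graphs*, in STACS 99, Lecture Notes in Comput. Sci. 1563, Springer, Berlin, 1999, pp. 259–269.
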